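\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{{\rm i}}

\begin{document}
\onehalfspacing

\title{Quadratic Randomness under Gaussian Mixture Distribution: A Short Proof Based on Partial Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Pang, Zhu and Hu that a quadratic function of a vector with a Gaussian mixture distribution (GMD) is asymptotically a univariate GMD. In each coordinate, the centered square is replaced by an independent Gaussian variable and the linear term is left in place. A single application of the inequality $|e^{\ii s}-1-\ii s|\leq s^2/2$ bounds the error. The proof uses no chi-square formula, infinite series, integration by parts or central limit theorem. It needs only one of the infinitely many conditions in the original statement, and its error bound does not depend on the mixture weights.
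\end{abstract}

\noindent\textit{Keywords:} Chance constrained program, Gaussian mixture distribution, Quadratic randomness, Asymptotic distribution, Replacement method

\section{Introduction}

A chance constrained program asks for the best decision among those that satisfy a random inequality with a prescribed probability. That probability seldom has a usable closed form, so it is often computed from a limiting distribution. \cite{pang2023} take this route for the quadratic randomness
\begin{equation}\label{quad}
c(\bm\xi,\bm x)=\frac12\bm\xi^\top A(\bm x)\bm\xi+\bm a(\bm x)^\top\bm\xi+a(\bm x),
\end{equation}
where $\bm x$ is the decision, $A(\bm x)$ is symmetric, and $\bm\xi\in\mathbb R^m$ has a Gaussian mixture distribution (GMD). Their main result, Theorem 1 of that paper, states that under a spectral condition $c(\bm\xi,\bm x)$ is asymptotically a univariate GMD as $m\to\infty$. Their reformulation of the chance constraint rests on it.

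Three approaches to such results are available. The first is explicit calculation. Extending the Gaussian case of \cite{zhu2020}, \cite{pang2023} write down the characteristic function of a non-central chi-square variable and expand its logarithm. They control the terms of order three and higher, and identify the first two terms through matrix formulas for the mean and variance.

The second is Stein's method, developed for functions of Gaussian vectors by \cite{chatterjee2009} and \cite{nourdin2009}. \citet[Lemma 5]{popa2026} give a concise version for a linear-quadratic form with additive Gaussian noise. It consists of Gaussian integration by parts, a variance calculation for a second quadratic form, and an appeal to the bounds for Stein's equation. This approach also gives a rate in Kolmogorov distance, which is not sought here.

The third is the classical central limit theorem. For central quadratic forms, \citet[Section 2.3]{viitasaari2015} derives asymptotic normality from the fourth moment theorem and notes that Lindeberg's theorem suffices too. For (\ref{quad}), however, Lindeberg's theorem does not apply directly. The hypothesis of \cite{pang2023} allows one coordinate to carry most of the variance, as an example in Section 2.2 shows.

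Our observation is that one change in the textbook proof of the central limit theorem removes this obstacle: each summand should be compared with a Gaussian variable \emph{that has the same linear term}. The error of a summand is then at most a constant times its eigenvalue times its variance, and these errors can simply be added. The general tools are old. Replacement of summands goes back to \cite{lindeberg1922}. Bounding the difference of two Taylor remainders, instead of each remainder separately, is the idea behind Zolotarev's difference pseudomoments and the limit theory of non-negligible summands (see \citealp{zolotarev1997,davydov2007}). From \cite{pang2023} we keep the diagonalization, the passage to components, and the remark that their fourth-order condition controls the eigenvalues. The contribution is twofold.

$\centerdot$ The theorem is reduced to one two-variable inequality, whose proof bounds an integral by the length of its interval times the size of its integrand. No limit theorem or lemma from the works above is used.

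$\centerdot$ The same argument gives a bound for every finite $m$. Zero eigenvalues, singular covariance matrices and weights that vary with $m$ need no separate treatment.

Section 2 proves the theorem and discusses the error. Section 3 applies the estimate to the chance constraint, and Section 4 concludes.

\section{Asymptotic Behavior of Quadratic Randomness under GMD}

Let $\bm\xi$ have the distribution
\begin{equation}\label{gmd}
p^*=\sum_{i=1}^K\pi_ip_i,\qquad p_i=\mathcal N(\bm\mu_i,\Sigma_i),\qquad \pi_i>0,\qquad\sum_{i=1}^K\pi_i=1.
\end{equation}
All data may depend on $m$. We fix $\bm x$ and write $c$, $A$, $\bm a$ for $c(\bm\xi,\bm x)$, $A(\bm x)$, $\bm a(\bm x)$. The scalars $\mu_i$ and $\sigma_i^2$ are the mean and variance of $c$ under $p_i$, and $\sigma^2$ is its variance under $p^*$.

\subsection{Asymptotic Distribution by Partial Replacement}

We begin with a single coordinate. If $Z$ is standard normal and $Y=(Z^2-1)/\sqrt2$, then $E(Y)=E(YZ)=0$ and $E(Y^2)=1$. Hence $uY+vZ$ has mean zero and variance $u^2+v^2$.

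\begin{lemma}\label{one}
There is an absolute constant $C$ such that, for all real $u$ and $v$,
\[
\left|E\left(e^{\ii(uY+vZ)}\right)-e^{-(u^2+v^2)/2}\right|\leq C|u|(u^2+v^2).
\]
\end{lemma}

\begin{proof}
Let $W$ be standard normal and independent of $Z$, and put
\[
X=uY+vZ,\qquad G=uW+vZ.
\]
Then $G$ is Gaussian and has the same first two moments as $X$. The difference to be estimated is therefore
\[
E\left(e^{\ii X}-e^{\ii G}\right)=\ii\,E\int_G^X\left(e^{\ii s}-1-\ii s\right)ds.
\]
The interval of integration has length $|u||Y-W|$. On it, by Taylor's formula and the Cauchy--Schwarz inequality,
\[
\left|e^{\ii s}-1-\ii s\right|\leq\tfrac12s^2\leq\tfrac12\max\{X^2,G^2\}\leq\tfrac12(u^2+v^2)(Y^2+Z^2+W^2).
\]
So we may take $C=\frac12E\left(|Y-W|(Y^2+Z^2+W^2)\right)<\infty$.
\end{proof}

The hypothesis of the theorem is expressed in the following notation of \cite{pang2023}. Each $\Sigma_i$ is non-singular, and $\Sigma_i^{1/2}A\Sigma_i^{1/2}=D_i\Lambda_iD_i^\top$ with $D_i$ orthogonal and $\Lambda_i={\rm diag}(\lambda_{i1},\dots,\lambda_{im})$. The non-zero eigenvalues are the first $h_i\geq1$ ones. Set
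\[
\bm d_i=D_i^\top\Sigma_i^{-1/2}\bm\mu_i,\qquad
\bm b_i=D_i^\top\Sigma_i^{1/2}\bm a,\qquad
\delta_{ij}=d_{ij}+\frac{b_{ij}}{\lambda_{ij}}\quad(j\leq h_i),
\]
and
\[
r_{ik}=\frac{\left|\sum_{j=1}^{h_i}\left(\frac1k+\delta_{ij}^2\right)\lambda_{ij}^k\right|^{1/k}}
{\left(\sum_{j=1}^{h_i}\left(\frac12+\delta_{ij}^2\right)\lambda_{ij}^2\right)^{1/2}}.
\]
The original theorem assumes that $h_i\to\infty$ and that $r_{ik}\to0$ uniformly in $k\geq3$ and $i$. We obtain its conclusion from the case $k=4$ alone.

\begin{theorem}\label{main}
Let $\bm\xi$ have the distribution (\ref{gmd}). If $\max_i r_{i4}\to0$ as $m\to\infty$, then for every real $t$,
\[
\Delta(t):=E_{p^*}\left(e^{\ii tc/\sigma}\right)-\sum_{i=1}^K\pi_i\,e^{\ii\frac{\mu_i}{\sigma}t-\frac12\frac{\sigma_i^2}{\sigma^2}t^2}\longrightarrow0.
\]
More precisely, for every $m$ the quantity $\varepsilon=\max_{i,j}|\lambda_{ij}|/\sigma_i$ satisfies
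\begin{equation}\label{bounds}
\varepsilon\leq\sqrt2\max_i r_{i4}
\qquad\text{and}\qquad
|\Delta(t)|\leq2^{1/3}(C\varepsilon)^{2/3}t^2.
\end{equation}
\end{theorem}

\begin{proof}
Under $p_i$, write $\bm\xi=\bm\mu_i+\Sigma_i^{1/2}D_i\bm Z$ with $\bm Z$ a standard normal vector. Substituting into (\ref{quad}) and centering gives
\begin{equation}\label{sum}
c-\mu_i=\sum_{j=1}^mX_j,\qquad X_j=\frac{\lambda_{ij}}2(Z_j^2-1)+\beta_{ij}Z_j,
\end{equation}
where $\bm\beta_i=D_i^\top\Sigma_i^{1/2}(A\bm\mu_i+\bm a)=\Lambda_i\bm d_i+\bm b_i$. The $X_j$ are independent, so their variances $w_j=\frac12\lambda_{ij}^2+\beta_{ij}^2$ add up to $\sigma_i^2$.

Since $\beta_{ij}=\lambda_{ij}\delta_{ij}$ for $j\leq h_i$, the denominator of $r_{i4}$ is at most $\sigma_i$. Its numerator is at least $\max_j|\lambda_{ij}|/\sqrt2$. This is the first inequality in (\ref{bounds}).

For complex numbers of modulus at most one, changing one factor at a time shows that $|\prod_jy_j-\prod_jz_j|\leq\sum_j|y_j-z_j|$. Thus, for real $\tau$, Lemma \ref{one} with $u=\tau\lambda_{ij}/\sqrt2$ and $v=\tau\beta_{ij}$ yields
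\begin{equation}\label{component}
\begin{split}
\left|E_{p_i}\left(e^{\ii\tau c}\right)-e^{\ii\mu_i\tau-\sigma_i^2\tau^2/2}\right|
&\leq\sum_{j=1}^m\left|E\left(e^{\ii\tau X_j}\right)-e^{-w_j\tau^2/2}\right|\\
&\leq C|\tau|^3\sum_{j=1}^m|\lambda_{ij}|w_j\leq C\varepsilon|\sigma_i\tau|^3.
\end{split}
\end{equation}
The left side is also at most $2$. As $\min\{2,y\}\leq2^{1/3}y^{2/3}$ for $y\geq0$, it is at most $2^{1/3}(C\varepsilon)^{2/3}\sigma_i^2\tau^2$. Now take $\tau=t/\sigma$ and average with the weights $\pi_i$. The second inequality in (\ref{bounds}) follows, because
\[
\sum_{i=1}^K\pi_i\sigma_i^2\leq\sum_{i=1}^K\pi_iE_{p_i}\left((c-E_{p^*}(c))^2\right)=\sigma^2.\qedhere
\]
\end{proof}

The inverse of $\Sigma_i$ serves only to define $r_{ik}$ and relate it to $\varepsilon$. Inequality (\ref{component}) and the bound on $\Delta(t)$ hold, with the same proof, for singular covariance matrices whenever every $\sigma_i$ is positive. Corollary 1 of \cite{pang2023} follows as well, with no need to bound the $\delta_{ij}$.

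\begin{corollary}
Suppose that $\min_ih_i\to\infty$ and that $0<\underline\lambda\leq|\lambda_{ij}|\leq\overline\lambda$ for all $i$ and $j\leq h_i$, where $\underline\lambda$ and $\overline\lambda$ are constants. Then $\Delta(t)\to0$ for every real $t$.
\end{corollary}

\begin{proof}
We have $\sigma_i^2\geq h_i\underline\lambda^2/2$, so $\varepsilon\leq(\overline\lambda/\underline\lambda)\sqrt{2/\min_ih_i}\to0$.
\end{proof}

In words, the approximation is accurate once every eigenvalue is small compared with the standard deviation of $c$ in its component. How the linear coefficients are spread among the coordinates does not matter.

\subsection{Error Analysis of Partial Replacement}

The factor $|u|$ in Lemma \ref{one} is essential. The usual third-moment estimate gives only a multiple of $(u^2+v^2)^{3/2}$, and the following example shows that this is too weak. Take $K=1$, $\Sigma_1=I$, $A={\rm diag}(2,1,\dots,1)$, $\bm a=\bm0$ and $\bm\mu_1=(\sqrt m,0,\dots,0)^\top$. For all $k\geq3$,
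\[
r_{1k}\leq\frac{2(m/k+m)^{1/k}}{2\sqrt m}\leq\frac{(2m)^{1/3}}{\sqrt m}\longrightarrow0,
\]
so the original hypothesis holds. Yet $X_1$ has variance $4m+2$, while the other summands in (\ref{sum}) have total variance $(m-1)/2$. In the limit $X_1$ carries $8/9$ of the variance, so the conditions of Lyapunov and Lindeberg both fail. The quadratic terms carry the remaining $1/9$ and cannot be discarded.

For a single component, (\ref{component}) also gives the rate of convergence.

\begin{corollary}\label{rate}
Let $S_h=\sum_{j=1}^h\omega_jz_j^2$, where the $z_j\sim\mathcal N(\alpha_j,1)$ are independent and $|\omega_1|\geq\dots\geq|\omega_h|>0$. Let $\varphi_h$ be the characteristic function of $S_h$ standardized to mean zero and variance one, and put
\[
\bar\alpha_h=\frac12+\frac1h\sum_{j=1}^h\alpha_j^2,\qquad
\eta_h=\left|\frac{\omega_1}{\omega_h}\right|(\bar\alpha_hh)^{-1/2}.
\]
Then $|\varphi_h(t)-e^{-t^2/2}|\leq C\eta_h|t|^3$. If $\eta_h\to0$, then $\ln\varphi_h(t)+t^2/2=O(\eta_h)$ for each fixed $t$.
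\end{corollary}

\begin{proof}
Here $\lambda_{1j}=2\omega_j$ and $\beta_{1j}=2\omega_j\alpha_j$, so $\sigma_1^2\geq4\omega_h^2\bar\alpha_hh$ and $\varepsilon\leq\eta_h$. The first claim is (\ref{component}) with $\tau=t/\sigma_1$. It gives $e^{t^2/2}\varphi_h(t)=1+O(\eta_h)$ uniformly on bounded intervals, and the second claim follows by taking logarithms.
\end{proof}

Corollary \ref{rate} contains Theorem 2 of \cite{pang2023}, whose hypothesis and conclusion amount to the same statement with $|\omega_1/\omega_h|^3$ in place of $|\omega_1/\omega_h|$.

\section{Approximation of the Chance Constraint under GMD}

For decisions $\bm x$ in a set $\mathcal X$, \cite{pang2023} replace the probability $F(\bm x)={\rm Pr}_{p^*}\{c(\bm\xi,\bm x)\leq0\}$ in the chance constraint by
\[
\widehat F(\bm x)=\sum_{i=1}^K\pi_i\Phi\left(-\frac{\mu_i(\bm x)}{\sigma_i(\bm x)}\right),
\]
where $\Phi$ is the standard normal distribution function. Inequality (\ref{component}) justifies this step even when the components have very different scales. We use one standard fact: if a sequence of characteristic functions converges pointwise to $e^{-t^2/2}$, then the corresponding distribution functions converge uniformly to $\Phi$ \citep[Theorem 2.13 and Lemma 2.11]{van1998}.

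\begin{corollary}
Suppose that every $\sigma_i(\bm x)$ is positive on $\mathcal X$ and that $\sup_{\bm x\in\mathcal X}\varepsilon(\bm x)\to0$ as $m\to\infty$. Then $\sup_{\bm x\in\mathcal X}|F(\bm x)-\widehat F(\bm x)|\to0$.
\end{corollary}

\begin{proof}
Otherwise there are $\gamma>0$ and, along a subsequence, decisions $\bm x_m$ with $|F(\bm x_m)-\widehat F(\bm x_m)|\geq\gamma$. The difference is an average over the components. So for some $i=i_m$, the distribution function of $(c-\mu_i)/\sigma_i$ under $p_i$, at the decision $\bm x_m$, differs from $\Phi$ by at least $\gamma$ at some point. By (\ref{component}) with $\tau=t/\sigma_i$, the characteristic functions of these variables converge to $e^{-t^2/2}$. This contradicts the fact just stated.
\end{proof}

\section{Conclusion}

The asymptotic GMD theorem for quadratic randomness follows from one elementary estimate, summed over the coordinates and averaged over the components. Keeping the linear term unchanged makes the error of each coordinate proportional to its eigenvalue, so that no summand has to be negligible. The single ratio $\varepsilon$ then accounts for the theorem, its sufficient condition and its rate of convergence.

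\end{document}
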